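\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}\,}
\newcommand{\En}{\mathcal{E}}
\newcommand{\fh}{\hat f}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Robust and Piecewise Convex Splines:\\
Effective Penalties, Bias and Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spline estimates with an $L_p$ penalty on the $m$th derivative, with or without piecewise convexity constraints, when the smoothing parameter is of minimax order. We show that the noise replaces the penalty by a deterministic effective penalty. Its derivatives give the leading terms of the bias (in weak form), the risk and the degrees of freedom. For every $1<p<\infty$, the normalized risk is $1-1/(2m)$ times the degrees of freedom, even when the change points are estimated. A constraint by itself biases the estimate as a penalty with exponent $2/(2m+1)$ would. For unconstrained splines with $p<2$, the noise removes the singularity of the penalty at the change points.
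\end{abstract}

\section{Introduction}

A spline that is made robust, or is forced to have few inflection points, is a nonlinear function of the data. The usual formulas for bias and variance then cease to apply, and one is tempted to linearize about the unknown function, $f(t)$. For the penalty $\frac{\lambda}{p}\int|g^{(m)}|^p$, Riedel \cite[Sec.~5]{Riedel} starts from the continuum equation
\begin{equation}\label{naive}
(-1)^m\lambda\, d^m\big[\,|\fh^{(m)}|^{p-2}\fh^{(m)}\big]+\fh=y
\end{equation}
and formally obtains a kernel smoother whose halfwidth is proportional to $[\lambda|f^{(m)}(t)|^{p-2}]^{1/2m}$. He observes that this halfwidth would have the optimal dependence on $f^{(m)}$ if $p$ were equal to
\[
\ka\equiv\frac{2}{2m+1},
\]
a value outside the admissible range.

Linearization needs $\fh^{(m)}-f^{(m)}$ to be small. With $N$ measurements of variance $\sigma^2$, the minimax choice is $\lambda=\La h^{2m}$, where $h=(\sigma^2/N)^{1/(2m+1)}$. The error in $\fh^{(m)}$ is then of order one, and the nonlinear term in (\ref{naive}) does not commute with averaging. In this article we ask which penalty the estimate obeys on average.

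The answer is a function $F(b,\La)$, the {\em effective penalty}, which takes the place of $\La|b|^p/p$. We prove that, after summation against test functions,
\begin{align}
\Ex\fh-f&\simeq(-1)^{m+1}h^{2m}\,d^m\big[F_b(f^{(m)},\La)\big],\label{i1}\\
(\fh-f)^2&\simeq2(1-\ka)\,h^{2m}\,(\La F_\La-F)(f^{(m)},\La).\label{i2}
\end{align}
Subscripts $b$ and $\La$ denote partial derivatives. The same formulas, with a different $F$, hold when the sign of $\fh^{(m)}$ is prescribed between given change points. In that case $F(b,0)=-c_m|b|^{\ka}$, so Riedel's exponent is produced by his constraint. The effective and nominal penalties differ by a constant only for the unconstrained spline with $p=2$.

For that spline, the equivalent kernel is due to Silverman \cite{Silverman}. For nonquadratic penalties and for constrained splines, rates of convergence are given in \cite{MT,MvdG,vdG}. Limit laws are known for first order total variation \cite{GGC,MvdG}, for monotone splines with a quadratic first order penalty \cite{PW}, and for convex least squares \cite{GJW}. The most precise results concern isotonic regression \cite{Dai,Durot,DT,Groeneboom,MW}, and we compare them with ours in Section \ref{BIAS}. To our knowledge, no expansion of the form (\ref{i1}) or (\ref{i2}) has been given for an $L_p$ spline with $1<p\ne2$. Nor do we know of a leading bias term for constrained least squares on an interval when $m\ge2$.

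Our method is the subadditive approach to stochastic homogenization of Dal Maso and Modica \cite{DM}. A related energy per unit length, for taut strings around Brownian motion, is studied in \cite{LS}. Recovering averages by differentiating a limiting energy is a standard device in statistical mechanics \cite{Griffiths}.

Section \ref{PRE} contains the scaling and a local inequality. Section \ref{EFF} constructs $F$, and Section \ref{LIM} shows that it gives the limit of the penalized likelihood. In Section \ref{BIAS} we deduce the risk, the degrees of freedom and the bias. In Section \ref{HALF} we determine the equivalent halfwidth and recover Riedel's formula as a limiting case. Section \ref{CP} treats the change points, where that formula diverges for $p<2$.

\section{Scaling and Sobolev Space Preliminaries}\label{PRE}

Fix $m\ge1$, $1<p<\infty$ and $f\in C^m[0,1]$. The data are $y_i=f(t_i)+\sigma\epsilon_i$ with $t_i=i/N$, $1\le i\le N$. The $\epsilon_i$ are independent and identically distributed, with mean zero, variance one and $\Ex e^{c|\epsilon_i|}<\infty$ for some $c>0$. Write $\langle u,v\rangle_N=N^{-1}\sum u(t_i)v(t_i)$ and
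\[
\VP[g]=\frac12\|y-g\|_N^2+\frac{\lambda}{p}\int_0^1|g^{(m)}|^p\,dt .
\]
We take $h=(\sigma^2/N)^{1/(2m+1)}$ and $\lambda=\La_Nh^{2m}$, where $0\le\La_N\to\La<\infty$.

Let $W_{m,p}$ be the usual Sobolev space. For a step function $\chi$ with values $\pm1$, put $V[\chi]=\{g\in W_{m,p}:\chi g^{(m)}\ge0\text{ a.e.}\}$. The jumps of $\chi$ are the change points. We minimize over one of three classes $\mathcal C$, and always assume $f\in\mathcal C$.
\begin{itemize}
\item[(U)] Unconstrained: $\mathcal C=W_{m,p}$, with $\La>0$.
\item[(P)] Prescribed change points: $\mathcal C=V[\chi]$, with $\La\ge0$.
\item[(E)] Estimated change points: $\mathcal C$ is the union of all $V[\chi]$ with at most $K$ change points, with $K$ fixed and $\La\ge0$.
\end{itemize}
The last two are the classes of \cite{Riedel} with $\ell=m$. When $\lambda=0$ the infimum need not be attained. We therefore let $\fh\in\mathcal C$ be any function with $\VP[\fh]\le\inf_{\mathcal C}\VP+N^{-2}$ whose fitted values are measurable in $y$.

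Put $g(t)=f(t)+h^mu(t/h)$, and call $u$ admissible if $g\in\mathcal C$. On $\Omega=(0,1/h]$ define
\[
n=Nh,\qquad a(x)=f^{(m)}(hx),\qquad \mu=\frac1n\sum_i\delta_{i/n},\qquad B_N(x)=\frac1{\sqrt n}\sum_{i\le nx}\epsilon_i .
\]
For weights $\alpha,\beta\in C^1[0,1]$ with values in $[1/2,2]$, evaluated at $t=hx$, let
\[
J_N(u)=\frac12\int_\Omega\alpha u^2d\mu-\int_\Omega\beta u\,dB_N+\frac{\La_N}{p}\int_\Omega|a+u^{(m)}|^pdx .
\]
Since $n=\sigma^2h^{-2m}$, we have
\begin{equation}\label{VPJ}
\VP[g]=\tfrac12\|y-f\|_N^2+h^{2m+1}J_N(u)\qquad\text{when }\alpha=\beta=1 .
\end{equation}

We use three standard facts about the noise. Let $Q_k=(k,k+1]$ be the unit cells. Oscillations are taken over closed intervals.
\begin{itemize}
\item By the Doob and Rosenthal inequalities, each moment of $Z_k=\osc_{Q_k}B_N$ is bounded uniformly in $k$ and $N$.
\item By Bernstein's inequality, $Z_*=\max_{i<j}|\epsilon_{i+1}+\dots+\epsilon_j|/\sqrt{j-i}$ is $O(\log N)$ in every moment norm.
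\item By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, the errors may be realized together with a standard Brownian motion $B$ so that $\Delta_N=\sup_\Omega|B_N-B|=O_P(n^{-1/2}\log N)$.
\end{itemize}
We work with this realization and put $Z_k'=\osc_{Q_k}B$. The letters $c$ and $C$ denote positive constants independent of $N$ and $u$.

Set $\gamma=\max(1/2,1/p)<1$ and $\nu=1/(1-\gamma)$. For an interval $Q$ of length $r$, let $3Q$ be the concentric interval of length $3r$, and define
\begin{align*}
\En(Q)&=\int_Qu^2d\mu+\La_N\int_Q|a+u^{(m)}|^pdx,\\
[u]_Q&=\sum_{j<m}r^j\sup_Q|u^{(j)}|+r^{m-1}\int_Q|u^{(m)}|\,dx .
\end{align*}
Integration by parts gives, for every subinterval $Q'$ of $Q$ and $r\le1$,
\begin{equation}\label{parts}
\Big|\int_{Q'}\beta u\,dB_N\Big|\le C\,[u]_Q\,\osc_QB_N ,
\end{equation}
and likewise for $B$. Either the penalty or the constraint suffices to control $[u]_Q$.

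\begin{lemma}\label{local}
Let $Q\subset\Omega$ have length $r\in[n_0/n,1]$, where $n_0=4m+4$.
\begin{itemize}
\item[(i)] If $r=1$ and $\La_N\ge\La/2>0$, then $[u]_Q\le C(1+\En(Q))^\gamma$.
\item[(ii)] If $3Q\subset\Omega$ and $a+u^{(m)}$ has one sign on $3Q$, then $r[u]_Q^2\le C(1+\int_{3Q}u^2d\mu)$.
\end{itemize}
The constants depend only on $m$, $\sup|a|$ and, in (i), on $p$ and $\La$. Both statements also hold on $\RR$ with Lebesgue measure in place of $\mu$.
\end{lemma}

\begin{proof}
An interval $Q'$ of length at least $r/(2m+2)$ has $\mu(Q')\ge cr$. It therefore contains a point $z$ with $u(z)^2\le Cr^{-1}\int_{Q'}u^2d\mu$. Choose $m$ such points in $Q$ at mutual distances at least $cr$. Write $u$ as its Taylor polynomial of degree $m-1$ plus a remainder, and apply Lagrange's formula to the polynomial at these points. This gives
\[
[u]_Q\le C\Big(r^{-1}\int_Qu^2d\mu\Big)^{1/2}+Cr^{m-1}\int_Q|u^{(m)}| ,
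\]
and (i) follows from H\"older's inequality.

For (ii), choose such points $z_0<\dots<z_m$, with $z_0$ in the first sixth of $3Q$, $z_m$ in the last sixth, and the others in $Q$. The divided difference of $u$ at these points is $\frac1{m!}\int\omega u^{(m)}$, where $\omega$ is the B-spline with these knots and integral one \cite{deBoor}. It is positive on $(z_0,z_m)$. The rescaled knots range over a compact set, so $\omega\ge c/r$ on $Q$. Hence
\[
\frac cr\int_Q|a+u^{(m)}|\le\Big|\int\omega\,(a+u^{(m)})\Big|\le\sup|a|+Cr^{-m}\Big(r^{-1}\int_{3Q}u^2d\mu\Big)^{1/2}.
\]
Inserting this in the previous bound proves (ii).
\end{proof}

\section{The Effective Penalty}\label{EFF}

We call $w\in W_{m,p}[0,L]$ {\em clamped} if $w,\dots,w^{(m-1)}$ vanish at both ends. Then $\int w^{(m)}=0$, and $\int w\,dB=-\int w'B$ is defined pathwise. Let
\begin{equation}\label{cell}
\Gamma_L(b,\La)=\inf_{w\text{ clamped}}\Big\{\int_0^L\Big(\frac12w^2+\frac\La p|b+w^{(m)}|^p\Big)dx-\int_0^Lw\,dB\Big\}.
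\end{equation}
In cases (P) and (E) we also require $b+w^{(m)}$ to have one sign. That sign is the sign of $b$, and for $b=0$ only $w=0$ is allowed. Concatenation shows that $\Ex\Gamma_L$ is subadditive in $L$, and $w=0$ gives $\Gamma_L\le L\La|b|^p/p$. Put $F^L=\Ex\Gamma_L/L$.

\medskip
\noindent{\bf Definition.} {\em The effective penalty is $F=\lim_{L\to\infty}F^L=\inf_{L>0}F^L$.}
\medskip

\begin{lemma}\label{scale}
$F$ is locally bounded. If the terms $\frac12w^2$ and $w\,dB$ in (\ref{cell}) are given constant weights $\alpha,\beta>0$, then $F^L(b,\La)$ becomes $sF^{L/r}(b,\La/s)$, where
\[
r=(\beta/\alpha)^\ka,\qquad s=\alpha^{\ka-1}\beta^{2-\ka}.
\]
Moreover, $F(\theta b,\La)=\theta^\ka F(b,\La\theta^{p-\ka})$ for $\theta>0$.
\end{lemma}

\begin{proof}
Let $L$ be an integer, extend $w$ by zero, and put $T=\sum_{k=0}^{L-1}(1+(Z_k')^{\nu})$. By (\ref{parts}), Lemma \ref{local} and Young's inequality, the functional in (\ref{cell}) is at least
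$c\int(w^2+\La|b+w^{(m)}|^p)-CT$. Hence $|\Gamma_L|\le CT$, and $F$ is locally bounded. Using Lemma \ref{local} again, every $w$ within one of the infimum satisfies
\begin{equation}\label{coer}
\int_0^L\big(w^2+\La|b+w^{(m)}|^p+|w'|\big)\le CT .
\end{equation}
These constants do not depend on $L$. They are locally uniform in $b$, $\La$ and the weights, including at $\La=0$ in the constrained cases.

Next substitute $w(x)=r^mv(x/r)$. This leaves the $m$th derivative and the constraint unchanged. By Brownian scaling, the two weights per unit length become $\alpha r^{2m}$ and $\beta r^{m-1/2}$, and both equal $s$. For the last claim, replace $w$ by $\theta w$. This gives $\alpha=\theta^2$, $\beta=\theta$ and $s=\theta^\ka$, with $\La\theta^p$ in place of $\La$.
\end{proof}

The scaling ties convexity in $b$ to concavity in $\La$, and this forces $F$ to be differentiable.

\begin{thm}\label{Fthm}
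There is a negative, nondecreasing, concave function $H\in C^1(0,\infty)$, depending on $m$, $p$ and the presence of the constraint, such that
\begin{equation}\label{FH}
F(b,\La)=\frac\La p|b|^p+|b|^\ka H(\La|b|^{p-\ka}),\qquad b\ne0,\quad\La>0 .
\end{equation}
\begin{itemize}
\item[(i)] Without the constraint, $F$ is $C^1$ on $\RR\times(0,\infty)$ and convex in $b$, and $F(0,\La)=\La^{-\ka/(p-\ka)}F(0,1)<0$.
\item[(ii)] With the constraint, $F(0,\La)=0$ and $F(b,0)=-c_m|b|^\ka$, where $c_m>0$ depends only on $m$. The functions $F$ and $\La F_\La$ (set to zero at $\La=0$) are continuous on $\RR\times[0,\infty)$.
\end{itemize}
In both cases $F^L\to F$ uniformly on compact subsets of $\RR\times(0,\infty)$.
\end{thm}

\begin{proof}
The symmetry $B\to-B$ shows that $F^L$ is even in $b$. The functional in (\ref{cell}) is jointly convex in $(b,w)$, so $F^L$ is convex in $b$ (on $b\ge0$ in the constrained case). Since $\int|b+w^{(m)}|^p\ge L|b|^p$, the function $F^L-\La|b|^p/p$ is concave and nondecreasing in $\La$. These properties pass to $F$.

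Let $\psi\ne0$ be smooth and clamped. At $w=\theta\psi$ the functional equals $L\La|b|^p/p-\theta\int\psi\,dB+o(\theta)$. Small $\theta$ of either sign is allowed, unless $b=0$ and the constraint is imposed. Apart from that case, $F<\La|b|^p/p$. Thus $H(z)=F(1,z)-z/p$ is negative, nondecreasing and concave, and Lemma \ref{scale} gives (\ref{FH}). A corner of $H$ would be a concave corner of the convex function $F(\cdot,1)$ at some $b>0$. Hence $H\in C^1$.

(i) The formula for $F(0,\La)$ follows from Lemma \ref{scale}. For $|b|\le1$,
\[
|x+b|^p+|x-b|^p-2|x|^p\le C|b|^{\min(p,2)}(1+|x|^p).
\]
Use near minimizers for $b=0$ as competitors for $\pm b$ and apply (\ref{coer}). This gives $0\le F(b,\La)-F(0,\La)\le C|b|^{\min(p,2)}$. So both partial derivatives exist everywhere. Being locally bounded and convex-concave, $F$ is continuous. Its partial derivatives are then continuous, because derivatives of convex functions converge wherever the limit is differentiable.

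(ii) As $\La\downarrow0$, $\Gamma_L(b,\La)$ decreases to $\Gamma_L(b,0)$. Monotone convergence and an exchange of infima give $H(0+)=F(1,0)\equiv-c_m$. This number does not depend on $p$, since the contraction $w\to r^mw(\cdot/r)$ and mollification preserve the constraint, so that smooth $w$ suffice. Continuity follows from (\ref{FH}) and $0\le zH'(z)\le H(z)-H(0+)$.

Finally, the $F^L$ are convex-concave and satisfy $F\le F^L\le\La|b|^p/p$. They are therefore locally equi-Lipschitz, away from $b=0$ in the constrained case. Near $b=0$ in that case, we use $-c_m|b|^\ka\le F\le F^L\le\La|b|^p/p$.
\end{proof}

\section{Robust splines: the limiting penalized likelihood}\label{LIM}

We now show that $F$ describes the discrete problem. The argument follows the pattern of \cite{DM}. The additional difficulties are the white noise term, the constraint, and the absence of any penalty when $\La=0$.

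\begin{thm}\label{main}
Let $s(t)=\alpha(t)^{\ka-1}\beta(t)^{2-\ka}$. In cases (U), (P) and (E),
\[
h\inf_{u\text{ admissible}}J_N(u)\ \longrightarrow\ \Phi(f;\alpha,\beta)\equiv\int_0^1s(t)\,F\big(f^{(m)}(t),\La/s(t)\big)\,dt
\]
in mean.
\end{thm}

\begin{proof}
{\em Step 1: a priori bounds.} Fix an admissible $u$. Let $S$ consist of $0$, $1/h$ and, in the constrained cases, the rescaled change points of a cone in $\mathcal C$ that contains $g$. Call $Q_k$ {\em regular} if $3Q_k\subset\Omega\setminus S$. By Lemma \ref{local}, a regular cell satisfies
\begin{equation}\label{reg}
[u]_{Q_k}\le C(1+\En(3Q_k))^\gamma .
\end{equation}
The rest of $\Omega$, which we call $\Sigma$, meets boundedly many cells. We claim that
\begin{equation}\label{sing}
\Big|\int_\Sigma\beta u\,dB_N\Big|\le CZ_*\log N\,(1+\En(\Omega))^\gamma .
\end{equation}
In case (U), cover $\Sigma$ by unit intervals in $\Omega$ and use (\ref{parts}) and Lemma \ref{local}(i).

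In the other cases, take the maximal dyadic intervals $Q\subset\Sigma$ of length $r\in[n_0/n,1]$ with $3Q\subset\Omega\setminus S$. There are boundedly many of each length, so $O(\log N)$ in all. On each one, $\osc_QB_N\le CZ_*r^{1/2}$ and Lemma \ref{local}(ii) applies. What remains of $\Sigma$ lies within $C/n$ of $S$ and contains boundedly many grid points. Each contributes at most $2n^{-1/2}|\epsilon_iu(i/n)|\le2Z_*\En(\Omega)^{1/2}$. This proves (\ref{sing}), uniformly in the positions of the change points.

The variable
\[
X_N=1+h\sum_kZ_k^{2\nu}+h(Z_*\log N)^{2\nu}
\]
has bounded moments. By (\ref{parts}), (\ref{reg}), (\ref{sing}) and Young's inequality,
\begin{equation}\label{apriori}
hJ_N(u)\ge c\,h\En(\Omega)-CX_N .
\end{equation}
Also $hJ_N(0)\le C$. Hence $|h\inf J_N|\le CX_N$, and it suffices to prove convergence in probability.

{\em Step 2: blocks.} Fix $0<\rho<1/8$, and then a large integer $L\ge1/\rho$. Constants do not depend on $\rho$ or $L$ unless so marked. We write $o_\rho(1)$ for deterministic quantities which tend to zero with $\rho$.

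The {\em blocks} are the intervals $I=(jL,(j+1)L]$ contained in $\Omega$. Let $a_I$ be the mean of $a$ on $I$, and let $\alpha_I,\beta_I,s_I$ be the values at the left end. For large $N$, $|a-a_I|<\rho$ on every block, $\La_N\le\La+\rho$, and $\La\le(1+\rho)\La_N$.

Let $\Gamma_I$ be the infimum (\ref{cell}) on $I$ with weights $\alpha_I,\beta_I$, and let $T_I$ be the corresponding $T$. Variables belonging to different blocks are independent. For $w$ clamped on $I$, integration by parts gives
\begin{multline}\label{freeze}
\Big|\int_I\alpha w^2d\mu-\alpha_I\int_Iw^2dx\Big|+\Big|\int_I\beta w\,dB_N-\beta_I\int_Iw\,dB\Big|\\
\le\varepsilon_N\Big(1+\int_I|w'|\Big)^2,
\end{multline}
where $\varepsilon_N=C_L(1/n+h+hZ_*+\Delta_N)\to0$ in probability. We shall also use
\begin{equation}\label{elem}
|x+d|^p\le|x|^p+C|d|(1+|x|^p),\qquad|d|\le1 .
\end{equation}

{\em Step 3: upper bound.} Put $b_I=\operatorname{sgn}(a_I)(|a_I|-\rho)_+$. Choose $w_I$ within $\rho$ of the infimum $\Gamma_I(b_I,\La+\rho)$. Let $u=w_I$ on each block and $u=0$ elsewhere.

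This $u$ is admissible. Indeed, in the constrained cases $w_I=0$ if $b_I=0$. If $b_I>0$, then $a>b_I$ on $I$, so $a>0$ and $a+w_I^{(m)}\ge0$ there. The case $b_I<0$ is symmetric. Thus $g$ lies in the same cone as $f$.

By (\ref{coer}), (\ref{freeze}) and (\ref{elem}),
\[
hJ_N(u)\le h\sum_I\big[\Gamma_I(b_I,\La+\rho)+C\rho T_I+C\varepsilon_NT_I^2\big]+CLh .
\]
By Lemma \ref{scale} and the uniform convergence in Theorem \ref{Fthm}, we may take $L$ so large that
\[
\Ex\Gamma_I(b_I,\La+\rho)\le L\big[s_IF(b_I,(\La+\rho)/s_I)+\rho\big]
\]
for all blocks. Chebyshev's inequality, $\Ex T_I\le CL$ and the continuity of $F$ now give
$h\inf J_N\le\Phi+o_\rho(1)+o_P(1)$.

{\em Step 4: lower bound.} Fix $A$ and work on the event $X_N\le A$. Constants may now depend on $A$. It is enough to consider $u$ with $J_N(u)\le J_N(0)$, and then $h\En(\Omega)\le C$ by (\ref{apriori}).

Let $I^+$ be $I$ with one cell added at each end. Call $I$ {\em good} if its cells are regular and $\En(I^+)\le L/\rho$. For large $N$, at most $C\rho/h$ cells lie outside the good blocks.

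On a good block put $w=\eta u$. Here $\eta$ is smooth and compactly supported in the interior of $I$, $0\le\eta\le1$, $\eta=1$ except within $\rho L$ of the ends, and $|\eta^{(j)}|\le C(\rho L)^{-j}$. Put $w=0$ elsewhere.

The regular cells on which $w\ne u$ form a family $\mathcal B$ with $h|\mathcal B|\le C\rho$. Apply (\ref{reg}) and H\"older's inequality with exponents $2\nu,2\nu,1/\gamma$:
\[
h\sum_{Q_k\in\mathcal B}Z_k[u]_{Q_k}\le C(h|\mathcal B|)^{1/2\nu}X_N^{1/2\nu}(1+h\En(\Omega))^\gamma\le C\rho^{1/2\nu}.
\]
By (\ref{sing}), $h|\int_\Sigma\beta u\,dB_N|\le Ch^{1/2\nu}$. Since $[u-w]_{Q_k}\le C[u]_{Q_k}$, we obtain for large $N$
\begin{equation}\label{cut}
h\Big|\int_\Omega\beta(u-w)\,dB_N\Big|\le C\rho^{1/2\nu}.
\end{equation}

On a good block, (\ref{reg}) gives $\sup_I|u^{(j)}|\le C(L/\rho)^\gamma$ for $j<m$. Because $\gamma<1$, we may take $L$ so large that
\[
|w^{(m)}-\eta u^{(m)}|\le\rho\ \text{ on }I,\qquad\Big|\int_Iu^{(m)}\Big|\le\rho L .
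\]
For a constant $b$ we have
\begin{equation}\label{split}
b+w^{(m)}=\eta(a+u^{(m)})+(1-\eta)a+d,\qquad d=b-a+w^{(m)}-\eta u^{(m)}.
\end{equation}
In case (U), take $b=a_I$.

In the constrained cases, let $\chi_I$ be the sign imposed on $a+u^{(m)}$ in $I$. Integrating over $I$ shows that $\chi_Ia_I\ge-\rho$. Take $b=\chi_I(|a_I|+4\rho)$. Then $\chi_Ia\ge-2\rho$ and $\chi_Id\ge2\rho$ on $I$. By (\ref{split}), $w$ satisfies the constraint in $\Gamma_I(b,\La)$.

In all cases $|d|\le8\rho$. Convexity of $|\cdot|^p$ and (\ref{elem}) give
\[
\La\int_I|b+w^{(m)}|^p\le\La_N\int_I|a+u^{(m)}|^p+C\rho\,(L+\En(I)).
\]
Moreover $w^2\le u^2$ and $\int_I|w'|\le C_{L,\rho}$. Discard the nonnegative terms of $J_N$ outside the good blocks, and use (\ref{freeze}) and (\ref{cut}):
\[
hJ_N(u)\ge h\sum_{I\text{ good}}\Gamma_I(b,\La)-C\rho^{1/2\nu}-C_{L,\rho}\,\varepsilon_N .
\]

It remains to remove the dependence on $u$. The number $b$ is determined by $I$, except in the constrained cases when $|a_I|\le\rho$, where it has two possible signs. For every block, let $Y_I$ be the minimum of $\Gamma_I(b,\La)$ over these one or two values. Since $Y_I\le CL$, extending the sum to all blocks costs at most $C\rho$.

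With one value, $\Ex Y_I\ge Ls_IF(b,\La/s_I)$, because $F=\inf F^L$. With two values, $|b|\le5\rho$ and $Y_I\ge\Gamma_I(b,\La)+\Gamma_I(-b,\La)-CL\rho^p$, so $\Ex Y_I\ge-CL\rho^\ka$. In either event,
\[
\Ex Y_I\ge L\big[s_IF(a_I,\La/s_I)-o_\rho(1)\big].
\]
The $Y_I$ are independent with variances at most $C_L$. Hence $h\inf J_N\ge\Phi-o_\rho(1)-o_P(1)$ on an event of probability at least $1-\Ex X_N/A$. Let $N\to\infty$, then $\rho\to0$, then $A\to\infty$.
\end{proof}

\section{Risk, degrees of freedom and bias}\label{BIAS}

We differentiate Theorem \ref{main} with respect to $\alpha$, $\beta$ and $f$ in turn. Define
\begin{equation}\label{Ddef}
D(b,\La)=(2-\ka)(\La F_\La-F).
\end{equation}
For $b\ne0$ and $z=\La|b|^{p-\ka}>0$, this equals $(2-\ka)|b|^\ka(zH'(z)-H(z))$. By Theorem \ref{Fthm}, $D$ is continuous and nonincreasing in $\La$. It is positive, except at $b=0$ in the constrained cases.

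For isotonic regression ($m=1$, $\lambda=0$), the limit of the loss is known \cite{Durot}, and the degrees of freedom are studied in \cite{MW}. The factor $1/2$ between them is contained in an identity which Groeneboom \cite[Lemma 2.4]{Groeneboom} obtains with Airy functions.

\begin{thm}\label{risk}
In cases (U), (P) and (E), for every $\varphi\in C^1[0,1]$,
\begin{align*}
h^{-2m}\langle\varphi,(\fh-f)^2\rangle_N&\to\Big(1-\frac1{2m}\Big)\int_0^1\varphi\,D(f^{(m)},\La)\,dt,\\
h^{-2m}\langle\varphi,(y-f)(\fh-f)\rangle_N&\to\int_0^1\varphi\,D(f^{(m)},\La)\,dt
\end{align*}
in mean.
\end{thm}

\begin{proof}
Let $\hat u$ correspond to $\fh$. The two left sides are $R_N=h\int\varphi\hat u^2d\mu$ and $S_N=h\int\varphi\hat u\,dB_N$. For unit weights, $hJ_N(\hat u)\to\Phi(f;1,1)$ in mean. Use $\hat u$ as a competitor for the weights $(1+\theta\varphi,1)$ and $(1,1+\theta\varphi)$. For small fixed $\theta$ of either sign, Theorem \ref{main} gives
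\begin{align*}
\tfrac12\theta R_N&\ge\Phi(f;1+\theta\varphi,1)-\Phi(f;1,1)-o(1),\\
-\theta S_N&\ge\Phi(f;1,1+\theta\varphi)-\Phi(f;1,1)-o(1),
\end{align*}
where the errors tend to zero in mean. At $s=1$, the derivative of $sF(b,\La/s)$ is $-D/(2-\ka)$. The two differences of $\Phi$ therefore have derivatives $\frac{1-\ka}{2-\ka}\int\varphi D$ and $-\int\varphi D$ at $\theta=0$. Divide by $\theta$, let $N\to\infty$, and then let $\theta\to0$ from each side. Finally, $2(1-\ka)/(2-\ka)=1-1/(2m)$.
\end{proof}

\begin{cor}\label{ratio}
Let $\mathrm{df}=\sigma^{-2}\sum_i\operatorname{Cov}(\fh(t_i),y_i)$. In cases (P) and (E), assume $f^{(m)}\not\equiv0$. Then
\[
\Ex\|\fh-f\|_N^2\sim\Big(1-\frac1{2m}\Big)\frac{\sigma^2\,\mathrm{df}}N .
\]
\end{cor}

The factor does not depend on $p$, $\La$, $f$, the constraint or the law of the errors. The limits in Theorem \ref{risk} are also the same in cases (P) and (E). To first order, nothing is lost by estimating the change points, even if $K$ is too large.

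We turn to the bias, which is of order $h^{2m}$, the square of the size of the error. For isotonic regression, Dai et al.\ \cite{Dai} determine its pointwise order up to logarithms. The isotonic case of the next theorem is closely related to the results of Durot and Tocquet \cite{DT} on the gap between the partial sums and their concave majorant.

\begin{thm}[Averaged equation]\label{bias}
Consider case (U) or (P), and let $\varphi\in C^m[0,1]$. In case (P), assume $|\varphi^{(m)}|\le C|f^{(m)}|$. Then
\begin{equation}\label{weak}
h^{-2m}\langle\varphi,y-\fh\rangle_N\to\int_0^1\varphi^{(m)}F_b(f^{(m)},\La)\,dt
\end{equation}
in mean, the integrand being zero where $f^{(m)}=0$. In particular,
\[
\langle\varphi,\Ex\fh-f\rangle_N=-h^{2m}\int_0^1\varphi^{(m)}F_b(f^{(m)},\La)\,dt+o(h^{2m}).
\]
\end{thm}

\begin{proof}
Let $M(\theta)$ be the infimum of $\VP$ over $\mathcal C$ for the data $y_i+\theta\varphi(t_i)$. Since $\mathcal C$ is convex, so is $M$. Put $r_N=\langle\varphi,y-\fh\rangle_N$. Using $\fh$ as a competitor gives
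\[
M(\theta)\le M(0)+N^{-2}+\theta r_N+C\theta^2 .
\]
Take $\theta=\pm1/N$ and use the monotonicity of the difference quotients of $M$. For every $\theta>0$, this yields
\[
\frac{M(0)-M(-\theta)}\theta-\frac CN\le r_N\le\frac{M(\theta)-M(0)}\theta+\frac CN .
\]
Note that $1/N=o(h^{2m})$.

For small $\theta$, the functions $f\pm\theta\varphi$ lie in $\mathcal C$, and the shifted data are measurements of them with the same errors. By (\ref{VPJ}) and Theorem \ref{main},
\[
h^{-2m}[M(\pm\theta)-M(0)]\to\Phi(f\pm\theta\varphi;1,1)-\Phi(f;1,1)
\]
in mean. It remains to differentiate $\Phi(f+\theta\varphi;1,1)$ under the integral sign. In case (U), $F$ is $C^1$. In case (P), $bF_b=\ka F+(p-\ka)\La F_\La$ is bounded for bounded $b\ne0$, and $|\varphi^{(m)}|\le C|f^{(m)}+\theta\varphi^{(m)}|$ for small $\theta$. Dominated convergence applies.
\end{proof}

Equation (\ref{weak}) is the weak form of
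\[
(-1)^mh^{2m}d^m\big[F_b(f^{(m)},\La)\big]+\fh\simeq y,
\]
which replaces (\ref{naive}). Its first term is present even when there is no penalty.

\begin{cor}\label{LSE}
Let $\fh$ be the least squares fit on $V[\chi]$, that is, the projection of $y$ on the closure of the set of fitted vectors. Put $v(t)=(2m-1)\ka c_mh^{2m}|f^{(m)}(t)|^\ka$. In the weak senses of Theorems \ref{risk} and \ref{bias},
\[
\Ex(\fh-f)^2\simeq v,\qquad\Ex\fh-f\simeq\frac{(-1)^m}{2m-1}\,d^m\Big[\frac v{f^{(m)}}\Big].
\]
\end{cor}

\begin{proof}
An $N^{-2}$-minimizer with $\lambda=0$ is within $\sqrt2/N$ of the projection in $\|\cdot\|_N$, so both theorems apply. Insert $F=-c_m|b|^\ka$.
\end{proof}

For convex regression, the bias is thus $\frac13(v/f'')''$ in the weak sense.

\section{Equivalent halfwidth in the presence of noise}\label{HALF}

Silverman's kernel $\mathcal K$ has Fourier transform $1/(1+\omega^{2m})$. It satisfies
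\[
\mathcal K(0)=k_m\equiv\frac1{2m\sin(\pi/2m)},\qquad\int\mathcal K^2=\Big(1-\frac1{2m}\Big)k_m .
\]
By Theorem \ref{risk}, the smoother with this kernel and the halfwidth
\[
h_{\rm eff}(t)=k_mh/D(f^{(m)}(t),\La)
\]
matches the spline in two respects. It has the same local degrees of freedom, and its variance equals the local risk. We compare $h_{\rm eff}$ with $h_{\rm MSE}=h|f^{(m)}|^{-\ka}$, the optimal scaling used in \cite{Riedel}.

\begin{thm}\label{half}
Let $f^{(m)}(t)\ne0$ and $z=\La|f^{(m)}(t)|^{p-\ka}$. Then $h_{\rm eff}=h_{\rm MSE}\Psi(z)$, where $\Psi=k_m/D(1,\cdot)$ is continuous and nondecreasing. Furthermore:
\begin{itemize}
\item[(i)] As $z\to\infty$, $\Psi(z)\sim((p-1)z)^{1/2m}$, with or without the constraint.
\item[(ii)] As $z\to0$, $\Psi(z)\sim k_mz^{\ka/(p-\ka)}/D(0,1)$ without the constraint, and $\Psi(z)\to k_m/((2-\ka)c_m)$ with it.
\end{itemize}
\end{thm}

\begin{proof}
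Everything except (i) follows from Theorem \ref{Fthm} and the relation $D(b,\La)=|b|^\ka D(1,\La|b|^{p-\ka})$.

For (i), let $\Theta_p(x)=(|1+x|^p-1-px)/p$, $r=((p-1)z)^{1/2m}$ and $\delta=r^{-m-1/2}$. Substitute $w(x)=r^{-1/2}v(x/r)$ in (\ref{cell}) with $b=1$, and use $\int w^{(m)}=0$:
\begin{equation}\label{rH}
rH(z)=\inf_L\frac1L\,\Ex\inf_{v\text{ clamped}}\Big\{\int_0^L\Big(\frac{v^2}2+\frac{\Theta_p(\delta v^{(m)})}{(p-1)\delta^2}\Big)dx-\int_0^Lv\,dB\Big\}.
\end{equation}
The constraint, if present, reads $\delta v^{(m)}\ge-1$.

Take $B$ two-sided, and let $U=\mathcal K*dB$ and $\tau=U^{(m)}$. These are continuous stationary Gaussian processes with $\Ex U^2+\Ex\tau^2=k_m$. They satisfy $U+(-1)^m\tau^{(m)}=B'$ in the sense of distributions. Hence $\int v\,dB=\int(vU+v^{(m)}\tau)$ for clamped $v$.

The Legendre transform of $\Theta_p$ is $\Theta_q$, with $q=p/(p-1)$. Minimizing the integrand pointwise gives
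\[
rH(z)\ge-\frac12\Ex U^2-\frac{\Ex\Theta_q((p-1)\delta\tau)}{(p-1)\delta^2}.
\]
By dominated convergence, the right side tends to $-k_m/2$ as $\delta\to0$.

For the reverse inequality, fix $L$ and take $v=\eta U$. Here $\eta$ is a smooth cutoff equal to one on $[1,L-1]$, with derivatives bounded independently of $L$. Almost surely $v$ satisfies the constraint for small $\delta$. The functional at $v$ converges as $\delta\to0$, and its limit has expectation $-Lk_m/2+O(1)$. The inner infimum in (\ref{rH}) is nonpositive, so Fatou's lemma gives $\limsup rH\le-k_m/2+O(1/L)$. Therefore
\begin{equation}\label{Hasym}
H(z)\sim-\tfrac12k_m((p-1)z)^{-1/2m}.
\end{equation}

By concavity, $H'(z)$ lies between the difference quotients on $[z,\theta z]$ and $[z/\theta,z]$. Letting $z\to\infty$ and then $\theta\downarrow1$ gives $zH'\sim-H/(2m)$. Since $(2-\ka)(1+1/(2m))=2$, we get $D(1,z)\sim-2H(z)$, which is (i).
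\end{proof}

Part (i) says that $h_{\rm eff}\sim[(p-1)\lambda|f^{(m)}|^{p-2}]^{1/2m}$ for large $z$. This is Riedel's formula, with its constant. By part (ii), the formula fails for small $z$, except for the unconstrained spline with $p=2$.

By (\ref{FH}) and (\ref{Hasym}), $F-\La|b|^p/p$ is not constant in $b$ when $p\ne2$. By Theorem \ref{Fthm}, it is not constant under the constraint either. In all these cases the noise contributes to the leading term of the bias.

\section{Behavior at the change points}\label{CP}

For $p<2$, the nominal penalty has infinite curvature at $b=0$. This is why the linearized halfwidth diverges at a change point. By Theorem \ref{Fthm}, the unconstrained spline has the finite value
\[
h_{\rm eff}=k_mh\La^{\ka/(p-\ka)}/D(0,1)
\]
there. We now show that the curvature of the effective penalty is finite as well, and find its order for every $b$.

\begin{thm}\label{curv}
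In case (U) with $1<p\le2$, put $b_*=\La^{-1/(p-\ka)}$. Then $F_b$ is Lipschitz in $b$, and for almost every $b$,
\[
c\,\La(b_*+|b|)^{p-2}\le F_{bb}(b,\La)\le C\,\La(b_*+|b|)^{p-2}.
\]
The constants depend only on $m$ and $p$.
\end{thm}

\begin{proof}
By Lemma \ref{scale} we may take $\La=1$, which we omit from the notation. By Schwarz's theorem on symmetric second derivatives, it suffices to bound $\delta^{-2}[F(b+\delta)+F(b-\delta)-2F(b)]$ above and below as $\delta\downarrow0$, for every $b$. We use the elementary estimate
\begin{equation}\label{second}
|x+d|^p+|x-d|^p-2|x|^p\asymp(|x|+|d|)^{p-2}d^2 .
\end{equation}
Let $L$ be an integer. The functional in (\ref{cell}) is strictly convex and coercive, so it has a unique minimizer $w_b$. Put $\zeta_b=b+w_b^{(m)}$.

{\em Lower bound.} We have $\frac1{2p}\int|\zeta_b|^p\le\Gamma_L(b,1)-\Gamma_L(b,\frac12)$ and $\Ex\Gamma_L(b,\frac12)\ge LF(0,\frac12)$. Hence $\Ex\int|\zeta_b|^p\le CL(1+|b|)^p$.

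Write $\zeta_{b\pm\delta}=\bar\zeta\pm d$, so that $\int d=\delta L$. Use $(w_{b+\delta}+w_{b-\delta})/2$ as a competitor for $b$. By (\ref{second}) and the Cauchy--Schwarz inequality, the second difference of $\Ex\Gamma_L$ is at least
\[
c\,\Ex\!\int(|\bar\zeta|+|d|)^{p-2}d^2\ge\frac{c\,\delta^2L^2}{\Ex\int(|\bar\zeta|+|d|)^{2-p}}\ge c\,\delta^2L(1+|b|)^{p-2}.
\]
The last step uses $\delta\le1$, $2-p\le p$ and Jensen's inequality. Divide by $L$ and let $L\to\infty$.

{\em Upper bound for $|b|\ge1$.} Let $b_0\ge1$ and $z_0=b_0^{p-\ka}$. Replace $H$ in (\ref{FH}) by its tangent at $z_0$. For $b>0$,
\[
F(b)\le\big(1/p+H'(z_0)\big)b^p-\big(z_0H'(z_0)-H(z_0)\big)b^\ka ,
\]
with equality at $b_0$. Both coefficients are positive and nonincreasing in $z_0$. So the second derivative of the right side at $b_0$ is at most $Cb_0^{p-2}$.

{\em Upper bound for $|b|\le1$.} The idea is to change the mean of $\zeta=\zeta_b$ only on cells where the noise has driven $\zeta$ away from zero.

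Let $\tau=|\zeta|^{p-2}\zeta$ and $A_k=\int_{Q_k}|\zeta|$. Then $\int_{Q_k}|\tau|\le1+A_k$. The Euler equation is $(-1)^m\tau^{(m)}+w_b=B'$. Differentiating $m$ times, in the sense of distributions, gives
\begin{equation}\label{EL}
(-1)^m\tau^{(2m)}=B^{(m+1)}-\zeta+b .
\end{equation}
On $Q_k$, therefore, $\tau$ is a polynomial of degree less than $2m$ plus a function bounded by $1+Z_k'+A_k$. Since norms on polynomials are equivalent, $\sup_{Q_k}|\tau|\le C(1+Z_k'+A_k)$. Hence
\begin{equation}\label{revH}
\int_{Q_k}|\zeta|^p=\int_{Q_k}\tau\zeta\le C(1+Z_k'+A_k)A_k .
\end{equation}

Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $\xi_k=\int\psi^{(m)}(x-k)\,dB(x)$. Testing (\ref{EL}) against $\psi(\cdot-k)$ gives $|\xi_k|\le C_0(1+A_k)$.

Call an even index $k$ {\em active} if $|\xi_k|\ge2C_0$ and $Z_k'\le C_1$. Choose $C_1$ so large that this event has positive probability. These events are independent, and they do not depend on $b$ or $L$. For an active $k<L$ we have $A_k\ge1$. By (\ref{revH}), the probability density $\pi_k=|\zeta|1_{Q_k}/A_k$ then satisfies
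\begin{equation}\label{pik}
\int_{\zeta\ne0}|\zeta|^{p-2}\pi_k^2\le C .
\end{equation}

Cut the half line at $k+2$ for every $m$th active index $k$. The resulting stretches have independent, identically distributed lengths with all moments finite. Consider a stretch of length $l$ contained in $[0,L]$, and put the origin at its left end. Choose a combination $d=\sum e_k\pi_k$ of its $m$ active densities such that
\[
\int_0^l(d-1)x^j\,dx=0,\qquad0\le j<m .
\]
The determinant of this system is the mean of $\prod_{i<j}(x_j-x_i)$ under the product of the $\pi_k$. It is at least one, since the active cells are at distance at least one from each other. Cramer's rule gives $|e_k|\le Cl^{m^2}$.

Thus $d-1=v^{(m)}$ for a function $v$ that is clamped on the stretch and has $|v|\le Cl^{m^2+m}$. On the incomplete last stretch, of length $l_*$, put $v=0$ and $d=1$.

Now use $w_b\pm\delta v$ as competitors for $b\pm\delta$. Their penalties involve $\zeta\pm\delta d$, and the noise terms cancel in the second difference. By (\ref{second}) and (\ref{pik}),
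\[
\Gamma_L(b+\delta)+\Gamma_L(b-\delta)-2\Gamma_L(b)\le C\delta^2\sum l^{\,2m^2+2m+1}+C\delta^pl_* ,
\]
where the sum is over the complete stretches. There are at most $L$ of them, so the sum has expectation $O(L)$. The length $l_*$ is at most the largest of the first $L$ lengths, so $\Ex l_*=O(L^{1/2})$. Take expectations, divide by $L$ and let $L\to\infty$.
\end{proof}

\begin{cor}
Under the same hypotheses, if $f\in C^{m+1}[0,1]$, then the function $F_b(f^{(m)}(t),\La)$ in (\ref{weak}) is Lipschitz in $t$.
\end{cor}

In contrast, for $p<2$ its nominal counterpart $\La|f^{(m)}|^{p-2}f^{(m)}$ has infinite slope at every simple zero of $f^{(m)}$.

\section{Discussion}

At the minimax order of smoothing, the first order behavior of a robust or piecewise convex spline is described by one function. The derivative of the effective penalty in $b$ gives the bias. Its dependence on $\La$ gives both the risk and the degrees of freedom, and Brownian scaling fixes their ratio at $1-1/(2m)$.

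The linearized theory is accurate where $\La|f^{(m)}|^{p-\ka}$ is large. Where this quantity is small, an unconstrained spline with $p<2$ has an effective penalty comparable to a quadratic. A constrained spline is governed there by the penalty $-c_m|b|^{2/(2m+1)}$, whatever the value of $p$.

Our results have several limitations. The expansions hold against test functions, and we have not proved pointwise versions. The bias theorem requires a convex class, so it does not cover estimated change points. Theorem \ref{half}(i) takes $N\to\infty$ before $\La\to\infty$. We have assumed equally spaced measurements and squared error loss, with the same derivative constrained and penalized. Finally, $F$ is given by the limit of the variational problem (\ref{cell}), and we have no closed form for it in general.

\end{document}
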